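# Which Concave Valuations Can a Coalition of Mean-Deviation Agents Imitate?

Claude

*Autonomous unpublished manuscript*

Agents with different mean-deviation preferences and sure initial wealth assign a joint value to every project that they can share. This work characterizes the concave, monotone, risk-averse and translation-invariant valuations that such coalitions approximate on finite sets of bounded outcomes on an atomless probability space. Members may have nonconcave preferences and wealth effects. The criterion concerns the expected payoff of the cheapest acceptable project: on every finite set of admissible state prices, it must be a sum of quasiconvex functions that increase with price dispersion. For a smooth expected utility whose marginal utility ranges over $(0,\infty)$, approximating coalitions exist at every wealth level if and only if marginal utility is convex and absolute risk aversion is nondecreasing. The coalitions may depend on the wealth level. A second characterization covers coalitions whose members are all monotone. These approximate no expected utility that is smooth and strictly concave in the sense of Section 5.1.

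**KEY WORDS:** mean-deviation analysis, risk sharing, representative agent, expected utility, divergence preferences

## 1. INTRODUCTION

Large risky projects are usually carried by groups, and a group is usually modeled as a single decision maker. If the risk attitudes of the members are known to be of a certain type, which models of the group remain possible?

As an illustration, suppose that a pool of insurers with capital 1 faces three equally likely flood scenarios. Each insurer weighs the mean of its share against its own deviation measure. An analyst models the pool by logarithmic utility. At state prices proportional to $(1,6,6)$, the cheapest contract that preserves this utility has expected payoff $0.468$. At the more dispersed prices $(1,3,9)$, the figure is $0.444$. We will see that this decrease refutes the model: pools of mean-deviation insurers cannot approximate it, whatever their size and composition. Exponential utility can be approximated, but only if some insurers have nonmonotone preferences. Section 5.1 returns to this example.

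Grechuk, Molyboha and Zabarankin$^{(1)}$ axiomatized the preferences $V(E[X],\mathcal D(X))$, where $\mathcal D$ is a general deviation measure.$^{(2)}$ They determined when these preferences are monotone and studied the rationality of coalitions with linear $V$. Related work treats cooperative investment,$^{(3)}$ optimal divisions of risk$^{(4)}$ and market equilibrium.$^{(5)}$ Han, Wang and Wu$^{(6)}$ characterized the monotone translation-invariant models and found the penalty functions of the convex risk measures among them. Penalty functions add when risks are shared.$^{(7)}$ These results lead from given members to their coalition.

The opposite direction belongs to the Sonnenschein–Mantel–Debreu tradition.$^{(8)}$ Bottazzi, Hens and Löffler$^{(9)}$ characterized market demand on finite sets of prices when all investors use the standard deviation. Sandomirskiy and Ushchev$^{(10)}$ described the aggregates of a class of homothetic consumers by a convex hull of logarithmic expenditure functions. We share their approach of passing to a representation in which aggregation is addition. To our knowledge, the aggregates of general mean-deviation agents have not been characterized.

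This work has two goals: (i) to characterize the concave valuations that are *attainable*, that is, limits of valuations of mean-deviation coalitions, with and without monotonicity of the members; and (ii) to decide attainability for smooth expected utilities and divergence preferences. The main tool is the expected payoff $H$ of the cheapest acceptable project, viewed as a function of state prices. Slicing $H$ into layers produces the members of the coalition. In particular,

$$
\begin{array}{c}H\textit{ is quasiconvex and}\\ \textit{increases with dispersion}\end{array}
\ \Rightarrow\ \textit{attainability}\ \Rightarrow\
\begin{array}{c}H\textit{ increases}\\ \textit{with dispersion.}\end{array}
$$

Neither arrow can be reversed, and the main result gives the exact condition between them.

Section 2 defines coalitions and attainability. Section 3 describes valuations through state prices. Section 4 proves the two characterizations, and Section 5 applies them. The Appendix contains three auxiliary proofs.

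## 2. COALITIONS OF MEAN-DEVIATION AGENTS

Random variables (r.v.'s) are defined on an atomless probability space. Let $\mathcal S$ be the space of r.v.'s with mean zero and finitely many values. The letter $\mathcal G$ always denotes a nontrivial finite algebra of events, and $\mathcal S_{\mathcal G}$ is the finite-dimensional space of $\mathcal G$-measurable elements of $\mathcal S$.

A *deviation measure* is a finite, continuous, law-invariant and sublinear functional $\mathcal D$ on $\mathcal L^2$ that is invariant under constant shifts and positive on nonconstant r.v.'s.

We write $X\le_{cx}Y$ for the convex order and call a functional *cx-increasing* if it preserves this order. Three standard facts will be used.

**(C1)** Deviation measures are cx-increasing (Theorem 4.1 in Dana$^{(12)}$). Also, $E[X|\mathcal G]\le_{cx}X$, and $sX\le_{cx}X$ if $E[X]=0$ and $0\le s\le1$.

**(C2)** Let $q$ denote quantile functions. For $Z\in\mathcal S$ and $X\in\mathcal L^2$, the maximum of $E[ZX]$ over rearrangements of either factor is $\int_0^1q_Zq_X$. This integral is cx-increasing in each factor.$^{(12,13)}$

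**(C3)** Let $X\ne0$ and $X'$ be bounded with mean zero, and let $0<\delta<1$. If $\|X'-X\|_\infty$ is small enough, then $(1-\delta)X\le_{cx}X'\le_{cx}(1+\delta)X$. If $\|X'\|_\infty$ is small enough, then $X'\le_{cx}X$.

To see (C3), recall that the convex order is the pointwise order of the concave functions $\Lambda_X(t)=-\int_0^tq_X$. They satisfy $\Lambda_X(t)\ge2\Lambda_X(1/2)\min(t,1-t)$ and $|\Lambda_X(t)-\Lambda_{X'}(t)|\le\|X-X'\|_\infty\min(t,1-t)$.

**DEFINITION 1 (agent):** An *agent* has a sure wealth $x$ and a utility functional $V(E[X],\mathcal D(X))$. Here $\mathcal D$ is a deviation measure, and $V(m,d)$ is continuous, strictly increasing in $m$ and strictly decreasing in $d$, with $V(m,0)=m$. The agent is *monotone* if this functional is nondecreasing in $X$.

By Propositions 3 and 4 in Grechuk et al.,$^{(1)}$ an agent is monotone if and only if

$$
K=\sup_{X\not\equiv\mathrm{const}}\frac{\mathcal D(X)}{E[X]-\inf X}<\infty
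\quad\text{and}\quad V(m,d)\le V(m+t,d+tK) \tag{1}
$$

for all $m$ and all $d,t\ge0$. The monotone agents are exactly those axiomatized in that work.

An agent accepts a share $Y$ if $x+Y$ is at least as good as $x$. This means that $E[Y]\ge g(\mathcal D(Y))$, where

$$g(d)=\inf\{m: V(x+m,d)\ge x\}\in[0,\infty].$$

The function $g$ is nondecreasing with $g(0)=0$, and it need not be convex. For a monotone agent, (1) gives $g(d)\le d/K$.

A *coalition* is a finite family of agents. Its valuation $U_c(X)$ is the supremum of the amounts $m$ for which $X-m$ can be divided into acceptable shares. This is a Scitovsky community contour$^{(14)}$ expressed in money. Since constants can be transferred between members,

$$
U_c(X)=E[X]-\pi_c(X),\qquad \pi_c(X)=\inf\Big\{\sum_i g_i(\mathcal D_i(Y_i)):\ \sum_iY_i=X\Big\}. \tag{2}
$$

If $V_i(m,d)=m-g_i(d)$ for all $i$, then $U_c$ is the coalition functional (11) of Grechuk et al.,$^{(1)}$ which represents the entire preference relation of the coalition.

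**DEFINITION 2 (concave valuation):** A *concave valuation* is a concave nondecreasing functional $U:\mathcal L^\infty\to\mathbb R$ such that $U(0)=0$, $U(X+m)=U(X)+m$ for constants $m$, and the *premium* $\pi(X)=E[X]-U(X)$ is cx-increasing and not identically zero.

Thus $\pi$ is convex and 2-Lipschitz in $\|\cdot\|_\infty$, and $0\le\pi(X)\le E[X]-\inf X$.

**DEFINITION 3 (attainability):** A concave valuation $U$ is *attainable* if, for every $\epsilon>0$ and every finite subset of $\mathcal L^\infty$, some coalition satisfies $|U_c-U|<\epsilon$ on that subset. It is *attainable by monotone agents* if all members can be chosen monotone.

**PROPOSITION 1:**

(a) The functional $\pi_c$ is cx-increasing. For $X\in\mathcal S_{\mathcal G}$, the shares in (2) can be restricted to $\mathcal S_{\mathcal G}$.

(b) If $U$ is attainable (by monotone agents), then premiums of coalitions (of monotone agents) approximate $\pi$ uniformly on any bounded subset of any $\mathcal S_{\mathcal G}$.

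*Proof.* See the Appendix.

## 3. VALUATIONS AND STATE PRICES

Fix a concave valuation $U$. With $Z\in\mathcal S$ we associate the state-price density $Q=1-Z$. The gain from trading at these prices is

$$
F(Z)=\sup_{X\in\mathcal L^\infty}\big(U(X)-E[QX]\big)=\sup_{X\in\mathcal L^\infty}\big(E[ZX]-\pi(X)\big). \tag{3}
$$

This is the usual penalty function.$^{(13)}$ The set of *admissible* prices is

$$\mathcal P=\{Z\in\mathcal S: F(sZ)<\infty\text{ for some }s>1\}.$$

For $Z\in\mathcal P$, put

$$H(Z)=\min\{\pi(X): X\text{ attains the supremum in (3)}\}.$$

A maximizer can be shifted so that $U(X)=0$. It is then a cheapest acceptable project, and $\pi(X)=E[X]$. Hence $H$ is the expected payoff discussed in the introduction.

**PROPOSITION 2:**

(a) On each $\mathcal S_{\mathcal G}$, the functions $\pi$ and $F$ are mutually conjugate, and $\pi(X)\to\infty$ as $\|X\|_\infty\to\infty$. The interior of the domain of $F$ in $\mathcal S_{\mathcal G}$ is $\mathcal P\cap\mathcal S_{\mathcal G}$ and contains $0$. At its points, the extrema defining $F$ and $H$ are attained in $\mathcal S_{\mathcal G}$.

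(b) $F$ is convex and cx-increasing, $F\ge F(0)=0$, and $\max Z<1$ on $\mathcal P$. The function $F_0(Z)=\lim_{s\downarrow0}F(sZ)/s$ is finite, sublinear and cx-increasing on $\mathcal S$.

(c) For $Z\in\mathcal P$, the function $s\mapsto H(sZ)$ is nondecreasing on $(0,1]$ and is $o(s)$ as $s\downarrow0$. Moreover,

$$
H(Z)=\lim_{s\uparrow1}\frac{sF(Z)-F(sZ)}{1-s},\qquad F(Z)=F_0(Z)+\int_0^1H(sZ)\,\frac{ds}{s^2}. \tag{4}
$$

*Proof.* See the Appendix.

**DEFINITION 4 (solid and wide sets):** A set $C\subset\mathcal S$ is *solid* if it is convex, contains $0$, and contains every $Z'\in\mathcal S$ such that $Z'\le_{cx}Z$ for some $Z\in C$. A solid set is *wide* if also $(\max Z)Z'\in C$ for all $Z\in C$ and $Z'\in\mathcal P$.

By (C3), a solid set $C\ne\{0\}$ contains a positive multiple of every element of $\mathcal S$. Its gauge $\gamma_C(Z)=\inf\{t>0:Z\in tC\}$ is therefore finite and sublinear. Direct integration gives

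$$
\int_0^1\mathbf 1[sZ\notin C]\,\frac{ds}{s^2}=(\gamma_C(Z)-1)_+. \tag{5}
$$

**DEFINITION 5 (layered function):** The function $H$ is *layered* if, for every finite $S\subset\mathcal P$, there are finitely many solid sets $C_j$ and weights $w_j\ge0$ such that

$$
H(Z)=\sum_jw_j\,\mathbf 1[Z\notin C_j]\qquad\text{for all }Z\in S. \tag{6}
$$

It is *layered by wide sets* if the $C_j$ can always be chosen wide.

Equivalently, $H$ is layered if on each finite set it agrees with a sum of quasiconvex cx-increasing functions that vanish at $0$. Each term in (6) is such a function. Conversely, such a function has solid sublevel sets, and on a finite set it is a nonnegative combination of the indicators of their complements.

## 4. ATTAINABLE VALUATIONS

### 4.1 Decomposition of the gain

The polar of a deviation measure is $\mathcal D^\circ(Z)=\sup\{E[ZY]:\mathcal D(Y)\le1\}$. By (C1) and (C2), it is finite, sublinear and cx-increasing on $\mathcal S$. For $Z\in\mathcal S_{\mathcal G}$,

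$$
\max\{E[ZY]: Y\in\mathcal S_{\mathcal G},\ \mathcal D(Y)=d\}=d\,\mathcal D^\circ(Z). \tag{7}
$$

Thus an agent responds to prices only through the number $\mathcal D^\circ(Z)$. We cannot simply take conjugates in (2) and pass to the limit, because the conjugate of a nonconvex $\pi_c$ may be determined by outcomes far outside the region where $\pi_c$ is close to $\pi$. The next proof truncates the members and controls their total position independently of their number.

**PROPOSITION 3:** Let $U$ be attainable, let $B\subset\mathcal P$ be finite, and let $0<\epsilon<1$. There are finitely many deviation measures $\mathcal D_i$ and finite convex nondecreasing functions $f_i$ on $[0,\infty)$, with $f_i(0)=0$, such that

$$
\Big|F(Z)-\sum_if_i(\mathcal D_i^\circ(Z))\Big|\le\epsilon\qquad\text{for all }Z\in B. \tag{8}
$$

If $U$ is attainable by monotone agents, one can also require

$$
\mathcal D_i^\circ\big((\max Z)Z'\big)\le\mathcal D_i^\circ(Z)\qquad\text{for all }i,\ Z\in\mathcal S,\ Z'\in B. \tag{9}
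$$

*Proof.* Take $\mathcal G$ with $B\subset\mathcal S_{\mathcal G}$, and for each $Z\in B$ take a maximizer $X_Z\in\mathcal S_{\mathcal G}$ in (3). Choose $\delta,R>0$ with $F((1+\delta)Z)\le R$ on $B$. Then choose $M$ with

$$\delta M>R+1,\qquad M>\pi(X_Z)+1\quad(Z\in B).$$

By Proposition 2(a), there is a closed ball in $\mathcal S_{\mathcal G}$, centered at $0$ and containing all $X_Z$, on whose boundary $\pi>2M+1$. By Proposition 1(b), some coalition satisfies $|\pi_c-\pi|<\epsilon$ on this ball. Since $\pi_c$ is nondecreasing along rays, it exceeds $2M$ outside the ball. Hence, for $X\in\mathcal S_{\mathcal G}$,

$$
\pi_c(X)\le2M\quad\Longrightarrow\quad\pi(X)\le\pi_c(X)+\epsilon. \tag{10}
$$

Put $f_i(t)=\sup\{td-g_i(d):d\ge0,\ g_i(d)\le M\}$. Because $\pi_c\le g_i\circ\mathcal D_i$, the supremum is over a bounded set of $d$. Thus $f_i$ is finite, convex and nondecreasing, with $f_i(0)=0$. By (7),

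$$f_i(\mathcal D_i^\circ(Z))=\sup\{E[ZY]-g_i(\mathcal D_i(Y)):Y\in\mathcal S_{\mathcal G},\ g_i(\mathcal D_i(Y))\le M\}.$$

Fix $Z\in B$. Some division of $X_Z$ has total premium below $\pi(X_Z)+\epsilon<M$. Its shares are feasible in these suprema, so $\sum_if_i(\mathcal D_i^\circ(Z))\ge F(Z)-\epsilon$.

For the reverse inequality, take any $Y_i\in\mathcal S_{\mathcal G}$ with $p_i=g_i(\mathcal D_i(Y_i))\le M$. We may assume $E[ZY_i]\ge p_i$, since otherwise $Y_i=0$ does better. Suppose that $\sum_ip_i>M$. Then some partial sum $p=\sum_{i\le k}p_i$ lies in $(M,2M]$. For $X=\sum_{i\le k}Y_i$, we have $\pi_c(X)\le p\le E[ZX]$, and (10) yields the contradiction

$$R\ge(1+\delta)E[ZX]-\pi(X)\ge\delta p-\epsilon>R.$$

Therefore $\sum_ip_i\le M$. Applying (10) to $X=\sum_iY_i$ gives

$$\sum_i(E[ZY_i]-p_i)\le E[ZX]-\pi(X)+\epsilon\le F(Z)+\epsilon,$$

which proves (8).

Now let the members be monotone, with constants $K_i$ in (1), and let $Z'\in B$. On the boundary of the ball,

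$$\pi(X)-E[Z'X]\ge\frac{\delta\pi(X)-R}{1+\delta}>1.$$

Hence $E[Z'X]<\pi_c(X)\le\mathcal D_i(X)/K_i$ there, and homogeneity gives $\mathcal D_i^\circ(Z')\le1/K_i$.

Finally, for $Z\in\mathcal S$ put $A=\{Z=\max Z\}$ and $Y=\mathbf 1_A/\mathbb P[A]$. Then $\mathcal D_i(Y)\le K_i$, so $\max Z=E[ZY]\le K_i\mathcal D_i^\circ(Z)$. The two bounds imply (9). □

### 4.2 Recovering the gain from layers

For monotone agents, the following condition will also be needed:

$$
F\big((\max Z)Z'\big)\le F(Z)\qquad\text{for all }Z,Z'\in\mathcal P. \tag{11}
$$

**PROPOSITION 4:** Let $H$ be layered. On any compact subset of any $\mathcal P\cap\mathcal S_{\mathcal G}$, the function $F$ is a uniform limit of finite sums

$$
\widetilde F=\sum_jw_j(\gamma_{C_j}-1)_+, \tag{12}
$$

with $w_j>0$ and solid $C_j\ne\{0\}$. If $H$ is layered by wide sets and (11) holds, the $C_j$ can be chosen wide.

*Proof.* Finite convex functions that converge on a dense subset of an open convex set in a Euclidean space converge locally uniformly (Theorem 10.8 in Rockafellar$^{(15)}$). It therefore suffices to approximate $F$ on a nonempty finite set $B\subset\mathcal P\setminus\{0\}$.

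Given $\epsilon>0$, Proposition 2(c) provides $\eta\in(0,1)$ with

$$\sum_{Z\in B}H(\eta Z)<\eta\epsilon,\qquad\int_0^\eta H(sZ)\,\frac{ds}{s^2}<\epsilon\quad(Z\in B).$$

Choose a grid $\eta=s_0<\dots<s_N=1$ so fine that

$$\sum_k\big(H(s_kZ)-H(s_{k-1}Z)\big)\Big(\frac1{s_{k-1}}-\frac1{s_k}\Big)<\epsilon\quad(Z\in B).$$

Let $\widetilde H$ be the right-hand side of (6) for $S=\{s_kZ:0\le k\le N,\ Z\in B\}$. For $Z\in B$, both $H(sZ)$ and $\widetilde H(sZ)$ are nondecreasing in $s$, and they agree on the grid. Their integrals over $[\eta,1]$ against $ds/s^2$ thus differ by less than $\epsilon$.

Discard every $C_j$ that does not contain $\eta B$. The discarded weights total at most $\sum_{Z\in B}H(\eta Z)<\eta\epsilon$, so the integral of $\widetilde H$ changes by less than $\epsilon$. The remaining sets differ from $\{0\}$ and contribute nothing on $(0,\eta)$. By (4) and (5),

$$\Big|F-F_0-\sum_jw_j(\gamma_{C_j}-1)_+\Big|<3\epsilon\quad\text{on }B.$$

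Now add the solid set $C=\{F_0\le\epsilon\}$ with weight $\epsilon$. Its term is $\epsilon(\gamma_C-1)_+=(F_0-\epsilon)_+$, so the total error is below $4\epsilon$.

If (11) holds, apply it to $sZ$, divide by $s$ and let $s\downarrow0$. This gives $F_0((\max Z)Z')\le F_0(Z)$ for $Z\in\mathcal S$ and $Z'\in\mathcal P$. Hence the added set is wide. □

### 4.3 Main result

**PROPOSITION 5:** For a concave valuation $U$, the following are equivalent:

(a) $U$ is attainable.

(b) $H$ is layered.

(c) $U$ is attainable by coalitions that contain a monotone member and in which every member has $V(m,d)=m-g(d)$, with $g$ convex and piecewise linear with at most one kink.

*Proof.* Clearly (c) implies (a).

Suppose that (a) holds, and let $S\subset\mathcal P$ be finite. Let $\mathcal K\subset\mathbb R^S$ be the convex cone generated by the vectors $(\mathbf 1[Z\notin C])_{Z\in S}$ with $C$ solid. There are finitely many such vectors, so $\mathcal K$ is closed.

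Fix $s\in(0,1)$ and apply Proposition 3 to $B=S\cup sS$. The function

$$h_i(t)=\frac{sf_i(t)-f_i(st)}{1-s}$$

vanishes at $0$. It is nondecreasing, since its derivative is $s(f_i'(t)-f_i'(st))/(1-s)\ge0$ almost everywhere. On $S$, the function $h_i\circ\mathcal D_i^\circ$ is therefore a nonnegative combination of indicators $\mathbf 1[\mathcal D_i^\circ>t]$ with $t\ge0$. The sets $\{\mathcal D_i^\circ\le t\}$ are solid, so the restriction of $\sum_ih_i\circ\mathcal D_i^\circ$ to $S$ lies in $\mathcal K$. Letting $\epsilon\downarrow0$ in (8) gives

$$\Big(\frac{sF(Z)-F(sZ)}{1-s}\Big)_{Z\in S}\in\mathcal K.$$

Letting $s\uparrow1$ and using (4), we obtain (b).

Now suppose that (b) holds. We first approximate $\pi$ at finitely many $X_k\in\mathcal S_{\mathcal G}$. Fix $\epsilon>0$. Conjugacy and the inequality $F(sZ)\le sF(Z)$ for $0<s<1$ provide $Z_k\in\mathcal P\cap\mathcal S_{\mathcal G}$ with

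$$E[Z_kX_k]-F(Z_k)>\pi(X_k)-\epsilon.$$

Choose $\theta>1$ and $R>0$ so that all $Z_k$ lie in the solid set

$$C_0=\{Z\in\mathcal S:F(\theta Z)\le R,\ \|Z\|_\infty\le R\}\subset\mathcal P.$$

Then $C_0\ne\{0\}$, and $B=C_0\cap\mathcal S_{\mathcal G}$ is compact. Proposition 4 gives a sum (12), indexed by $j=1,\dots,n$, with $|\widetilde F-F|<\epsilon$ on $B$.

For $j=0,\dots,n$, put

$$A_j=C_j\cap C_0,\qquad \mathcal D_j(Y)=\sup_{Z\in A_j}E[ZY],\qquad\kappa_j=\sup_{Z\in A_j}\max Z\in(0,1].$$

Since $\gamma_{A_j}=\max(\gamma_{C_j},\gamma_{C_0})$, replacing $C_j$ by $A_j$ in (12) does not change $\widetilde F$ on $B$.

Each $\mathcal D_j$ is a deviation measure. It is sublinear and shift invariant, it is continuous because $A_j$ is bounded, and it is law invariant by (C2). It is positive at a nonconstant $Y$ because $A_j$ contains a positive multiple of the centered indicator of $\{Y>E[Y]\}$. Writing $E[ZY]=E[Z(Y-\inf Y)]$ shows that its constant in (1) satisfies

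$$K_j\le\kappa_j. \tag{13}$$

By conditioning, the restriction of $\mathcal D_j$ to $\mathcal S_{\mathcal G}$ is the support function of $A_j\cap\mathcal S_{\mathcal G}$. The bipolar theorem gives $\mathcal D_j^\circ=\gamma_{A_j}$ on $\mathcal S_{\mathcal G}$.

Choose $\ell_j\ge1$ with $\gamma_{A_j}\le\ell_j$ on $B$. Give member $j$ the deviation measure $\mathcal D_j$ and the function $V_j(m,d)=m-g_j(d)$, where

$$
g_0(d)=d,\qquad g_j(d)=d+(\ell_j-1)(d-w_j)_+\quad(j\ge1). \tag{14}
$$

Member $0$ is monotone by (1) and (13).

By (7), the conjugate of $g_0\circ\mathcal D_0$ on $\mathcal S_{\mathcal G}$ is $0$ on $B$ and $+\infty$ elsewhere. For $j\ge1$, the conjugate of $g_j\circ\mathcal D_j$ equals $w_j(\gamma_{A_j}-1)_+$ on $B$. The function $\pi_c$ is finite and convex on $\mathcal S_{\mathcal G}$, and its conjugate is the sum of these conjugates. Hence

$$\pi_c(X_k)=\max_{Z\in B}\big(E[ZX_k]-\widetilde F(Z)\big)\in\big(\pi(X_k)-2\epsilon,\ \pi(X_k)+\epsilon\big).$$

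Finally, member $0$ can absorb any difference $X-X'$, so $\pi_c(X)\le\pi_c(X')+\mathcal D_0(X-X')$. By (13), $\pi_c$ is 2-Lipschitz in $\|\cdot\|_\infty$, as is $\pi$. Uniform approximation by r.v.'s with finitely many values extends the conclusion to any finite subset of $\mathcal L^\infty$. This proves (c). □

**PROPOSITION 6:** A concave valuation is attainable by monotone agents if and only if $H$ is layered by wide sets and (11) holds.

*Proof.* For sufficiency, repeat the preceding construction with wide $C_1,\dots,C_n$, as Proposition 4 permits. If $j\ge1$ and $Z\in A_j$, then $(\max Z)C_0$ lies in both $C_j$ and $C_0$. Thus $\gamma_{A_j}\le1/\kappa_j$ on $C_0$, and we may take $\ell_j=1/\kappa_j$. By (13), $g_j$ is then $1/K_j$-Lipschitz, so every member satisfies (1).

For necessity, apply Proposition 3 to $B=\{Z,Z',(\max Z)Z'\}$. Since the $f_i$ are nondecreasing, (8) and (9) give (11).

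Next fix a finite $S\subset\mathcal P$. For $T\subset S$, let $\kappa_T$ be the largest value of $\max Z$ on $T\cup\{0\}$, and let $\widehat T$ be the smallest solid set containing $T\cup\kappa_T\mathcal P$. The solid set $\{\max Z\le\kappa_T\}$ contains these generators and hence contains $\widehat T$. It follows that $\widehat T$ is wide.

Each point of $\widehat T$ lies in the solid set generated by finitely many of the generators. There is therefore a finite $P_1\subset\mathcal P$ such that, for every $T\subset S$, the solid set generated by $T\cup\kappa_TP_1$ contains $\widehat T\cap S$.

Repeat the proof of (a)$\Rightarrow$(b) with $B=S\cup sS\cup P_1$. If $T=S\cap\{\mathcal D_i^\circ\le t\}$, then (9) shows that $\{\mathcal D_i^\circ\le t\}$ contains $T\cup\kappa_TP_1$. Consequently $\widehat T\cap S=T$. Every indicator used in that proof thus agrees on $S$ with the indicator of the complement of a wide set. The same limits can now be taken in the closed cone generated by wide sets. □

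### 4.4 Discussion

Proposition 5 shows that nonconcavity and wealth effects of the members add no concave valuations. Members with a single kink, as in (14), suffice.

It also gives two necessary tests. If $U$ is attainable, then $H$ is cx-increasing and

$$
H\big(\tfrac12(Z_1+Z_2)\big)\le H(Z_1)+H(Z_2), \tag{15}
$$

because each term of (6) has both properties.

Examples are conveniently specified through the gain. Let $\Phi:\mathcal S\to[0,\infty]$ be convex, cx-increasing, lower semicontinuous on each $\mathcal S_{\mathcal G}$ and finite on $\{\max Z<1\}$, with $\Phi(0)=0$. By (C2),

$$
U(X)=\inf\{E[(1-Z)X]+\Phi(Z):Z\in\mathcal S,\ Z\le1\} \tag{16}
$$

is a concave valuation. Conditioning and conjugacy on $\mathcal S_{\mathcal G}$ show that $\mathcal P=\{\max Z<1\}$ and that $F=\Phi$ on $\mathcal P$.

**EXAMPLE 1:** Neither implication in the introductory chart can be reversed.

*Detail.* Put $\alpha=3\max Z$ and $\beta=3\max(-Z)$. On three equally likely events, take $Z_1=(1,1,-2)/3$, $Z_2=(2,-1,-1)/3$ and their midpoint.

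For $\Phi=(\alpha-1)_++(\beta-1)_+$, formula (4) gives $H=\mathbf 1[\alpha>1]+\mathbf 1[\beta>1]$. This function is layered. Its values at the three points are $1,1,2$, so it is not quasiconvex.

For $\Phi=\max(\alpha,\beta,\alpha+\beta-1)$, we obtain $H=\mathbf 1[\min(\alpha,\beta)>1]$. This function is cx-increasing, but its values $0,0,1$ violate (15). □

## 5. APPLICATIONS TO MODELS OF RATIONAL CHOICE

### 5.1 Expected Utility

Call a utility function $u$ *regular* if it is $C^3$ on an open interval $J$, with $u'>0>u''$, and if $u'$ tends to $\infty$ at a finite left endpoint and to $0$ at a finite right endpoint of $J$. Extend $u$ by its limits to finite endpoints, by $-\infty$ further to the left, and by a constant further to the right.

At wealth $x_0\in J$, the buying price

$$U_{x_0}(X)=\sup\{m:E[u(x_0+X-m)]\ge u(x_0)\}$$

is a concave valuation. Write $(a,b)=u'(J)$ and $I=(u')^{-1}$. The next proposition is the usual first-order description of optimal wealth.

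**PROPOSITION 7:** For regular $u$, the set $\mathcal P$ of $U_{x_0}$ consists of those $Z$ for which some positive multiple of $Q=1-Z$ takes values in $(a,b)$. For such $Z$, there is a unique $\lambda$ with $E[u(I(\lambda Q))]=u(x_0)$. With $X_Q=I(\lambda Q)-x_0$,

$$F(Z)=-E[QX_Q],\qquad H(Z)=E[X_Q],$$

and $F(Z)>0$ unless $Z=0$.

*Proof.* See the Appendix.

**PROPOSITION 8:** Let $u$ be regular.

(a) If $U_{x_0}$ is attainable, then

$$\big(u'(x)-u'(x_0)\big)u'''(x)\le u''(x)^2\qquad\text{for all }x\in J. \tag{17}$$

(b) $U_{x_0}$ is attainable for every $x_0\in J$ if and only if (17) holds for every $x_0\in J$. When $(a,b)=(0,\infty)$, this condition is

$$0\le u'''\le(u'')^2/u'.$$

That is, $u'$ is convex and the absolute risk aversion $-u''/u'$ is nondecreasing.

(c) For no $x_0\in J$ is $U_{x_0}$ attainable by monotone agents.

*Proof.* For $v\in(a,b)$, put $\phi_v(y)=vI(y)-u(I(y))$. Then $\phi_v'(y)=(v-y)I'(y)$ and, at $y=u'(x)$,

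$$\phi_v''(y)=\frac{u''(x)^2-(u'(x)-v)u'''(x)}{|u''(x)|^3}.$$

Thus (17) says that $\phi_v$ is convex for $v=u'(x_0)$. Also, Proposition 7 gives

$$
E[\phi_v(\lambda Q)]=v\,(x_0+H(Z))-u(x_0)\qquad\text{for every }v\in(a,b). \tag{18}
$$

To prove (a), put $v=u'(x_0)$ and fix $y_1,y_2\in(a,b)$. Let $W_p$ take the values $v,y_1,y_2$ with probabilities $1-p,p/2,p/2$. Put $Q_p=W_p/E[W_p]$ and $Z_p=1-Q_p$.

Write $\lambda Q_p=\mu_pW_p$. At $p=0$, the equation $E[u(I(\mu W_p))]=u(x_0)$ has the solution $\mu=1$, and its derivative in $\mu$ there is $v^2I'(v)\ne0$. The implicit function theorem gives $\mu_p=1+O(p)$. Since $\phi_v'(v)=0$ and $\phi_v(v)=vx_0-u(x_0)$, formula (18) yields

$$vH(Z_p)=p\Big(\frac{\phi_v(y_1)+\phi_v(y_2)}2-\phi_v(v)\Big)+O(p^2).$$

Replacing both $y_1$ and $y_2$ by their average lowers $Z_p$ in the convex order. By Proposition 5, this cannot increase $H$. Letting $p\downarrow0$ shows that $\phi_v$ is midpoint convex, and hence convex.

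Necessity in (b) follows from (a). For sufficiency, suppose that every $\phi_v$ is convex, and fix $x_0$ and $t\ge0$. Let $\mathcal W_t$ consist of the r.v.'s $W$ with finitely many values, all in $(a,b)$, such that

$$E[\phi_v(W)]\le v(x_0+t)-u(x_0)\qquad\text{for all }v\in(a,b).$$

This set is convex and is preserved by passing to a smaller r.v. with finitely many values in the convex order. We claim that

$$
\{Z\in\mathcal P:H(Z)\le t\}=\{1-W/E[W]:W\in\mathcal W_t\}. \tag{19}
$$

If $H(Z)\le t$, then $\lambda Q\in\mathcal W_t$ by (18). Conversely, let $\mu Q\in\mathcal W_t$. Then $Z\in\mathcal P$ by Proposition 7. The r.v. $I(\mu Q)-I(\lambda Q)$ has constant sign, so the mean value theorem provides $v\in(a,b)$ with

$$E[u(I(\mu Q))-u(I(\lambda Q))]=v\,E[I(\mu Q)-I(\lambda Q)].$$

For this $v$, we have $E[\phi_v(\mu Q)]=E[\phi_v(\lambda Q)]$, and (18) gives $H(Z)\le t$. This proves (19).

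The cone generated by $\mathcal W_t$ is convex, so the right-hand side of (19) is solid. All sublevel sets of $H$ are therefore solid, $H$ is layered, and Proposition 5 applies. When $(a,b)=(0,\infty)$, the stated form of the condition follows because (17) is affine in $u'(x_0)$.

To prove (c), use the prices $Z_p$ from part (a) with $y_1=y_2=y<v$. As $p\downarrow0$, we have $\max Z_p\to1-y/v>0$. Also, $Q_p$ and $X_{Q_p}$ stay uniformly bounded and $X_{Q_p}\to0$ in probability, so $F(Z_p)\to0$. Condition (11) would force $F(\kappa Z')=0$ for all $Z'\in\mathcal P$ and $0<\kappa<1-y/v$. This contradicts Proposition 7. □

The coalitions in (b) may depend on $x_0$. Even with this freedom, the only regular utilities with $u'(J)=(0,\infty)$ and nonincreasing absolute risk aversion that are attainable at all wealth levels are exponential. Pratt's objection$^{(11)}$ to quadratic utility, that it excludes decreasing risk aversion, thus extends within this class to all mean-deviation coalitions.

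**EXAMPLE 2 (power and logarithmic utility):** If $u'(x)=x^{-\rho}$ with $\rho>0$, then $U_{x_0}$ is not attainable for any $x_0$.

*Detail.* Here $u'u'''/(u'')^2=1+1/\rho$, so (17) fails as $x\downarrow0$. For the insurance pool, $u=\log$ and $x_0=1$, which gives $H=E[1/Q]\exp E[\log Q]-1$. The density $\frac3{13}(1,6,6)$ precedes $\frac3{13}(1,3,9)$ in the convex order, but the corresponding values of $H$ are $\frac49\sqrt[3]{36}-1>\frac49$. □

**EXAMPLE 3 (exponential utility):** The valuation $-\log E[e^{-X}]$ is attainable, and its gain has an exact decomposition over a continuum of members.

*Detail.* Here $X_Q=-\log Q$, so $H=-E[\log Q]$, $F=E[Q\log Q]$ and $F_0=0$. Put $C_t=\{Z\in\mathcal P:H(Z)\le t\}$. By (4), (5) and Tonelli's theorem,

$$E[Q\log Q]=\int_0^\infty(\gamma_{C_t}(Z)-1)_+\,dt.$$

For $X\in\mathcal S$ and $t>0$, Lagrange duality gives the support function of $C_t$:

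$$\mathcal D_t(X)=\inf_{m<\min X}\Big(E[X-m]-e^{-t}\exp E[\log(X-m)]\Big).$$

Member $t$ thus measures deviation by the gap between an arithmetic mean and a discounted geometric mean. □

**EXAMPLE 4 (linear plus exponential utility):** Bell's utility$^{(16)}$ $u(x)=x-e^{-x}$ satisfies (17) for every $x_0$, although its absolute risk aversion decreases. The assumption $(a,b)=(0,\infty)$ is therefore needed for the simplified condition in Proposition 8(b).

### 5.2 Divergence Preferences

Let $\varphi:[0,\infty)\to[0,\infty]$ be convex and lower semicontinuous, with $\varphi(1)=0$. Assume that $\varphi$ is $C^2$ with $\varphi''>0$ on $(0,\infty)$. Formula (16) with $\Phi(Z)=E[\varphi(Q)]$ defines a divergence preference.$^{(17)}$ The identification of its gain with the divergence is proved in greater generality by Černý, Ruf and Schweizer.$^{(18)}$

**PROPOSITION 9:** This valuation is attainable if and only if $(q-1)\varphi''(q)$ is nondecreasing on $(0,\infty)$. It is never attainable by monotone agents.

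*Proof.* By (4), $H(Z)=E[h(Q)]$, where $h(q)=(q-1)\varphi'(q)-\varphi(q)$ and $h'(q)=(q-1)\varphi''(q)$. If $h$ is convex, then $H$ is convex and cx-increasing, and hence layered.

Conversely, suppose that $H$ is cx-increasing. Let $Q$ take arbitrary values $q_1,q_2>0$ on two events of equal small probability and be constant elsewhere. Averaging $Q$ over the two events shows that $h$ is midpoint convex, and hence convex.

Finally, let $Z_p\in\mathcal S$ equal $1/2$ on an event of probability $p$ and be constant elsewhere. Then $F(Z_p)\to0$ as $p\downarrow0$, whereas $F(Z'/2)>0$ for $Z'\ne0$. Hence (11) fails. □

**EXAMPLE 5 (power divergences):** For $\varphi''(q)=q^{r-2}$, we have $h''(q)=q^{r-3}\big((r-1)q+2-r\big)$. The valuation is therefore attainable exactly when $1\le r\le2$. The two endpoints are exponential utility and the monotone mean-variance preference.$^{(19)}$

## REFERENCES

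1. Grechuk B, Molyboha A, Zabarankin M. Mean-deviation analysis in the theory of choice. Risk Analysis, 2012; 32(8):1277–1292.
2. Rockafellar RT, Uryasev S, Zabarankin M. Generalized deviations in risk analysis. Finance and Stochastics, 2006; 10(1):51–74.
3. Grechuk B, Molyboha A, Zabarankin M. Cooperative games with general deviation measures. Mathematical Finance, 2013; 23(2):339–365.
4. Grechuk B, Zabarankin M. Optimal risk sharing with general deviation measures. Annals of Operations Research, 2012; 200:9–21.
5. Rockafellar RT, Uryasev S, Zabarankin M. Equilibrium with investors using a diversity of deviation measures. Journal of Banking and Finance, 2007; 31(11):3251–3268.
6. Han X, Wang R, Wu Q. Monotonic mean-deviation risk measures. arXiv:2312.01034.
7. Barrieu P, El Karoui N. Inf-convolution of risk measures and optimal risk transfer. Finance and Stochastics, 2005; 9:269–298.
8. Debreu G. Excess demand functions. Journal of Mathematical Economics, 1974; 1:15–21.
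9. Bottazzi JM, Hens T, Löffler A. Market demand functions in the CAPM. Discussion Paper A-468, University of Bonn, 1995.
10. Sandomirskiy F, Ushchev P. The geometry of consumer preference aggregation. arXiv:2405.06108.
11. Pratt JW. Risk aversion in the small and in the large. Econometrica, 1964; 32:122–136.
12. Dana RA. A representation result for concave Schur-concave functions. Mathematical Finance, 2005; 15(4):613–634.
13. Föllmer H, Schied A. Stochastic Finance, 2nd ed. Berlin: de Gruyter, 2004.
14. Scitovsky T. A reconsideration of the theory of tariffs. Review of Economic Studies, 1942; 9:89–110.
15. Rockafellar RT. Convex Analysis. Princeton: Princeton University Press, 1970.
16. Bell DE. One-switch utility functions and a measure of risk. Management Science, 1988; 34:1416–1424.
17. Maccheroni F, Marinacci M, Rustichini A. Ambiguity aversion, robustness, and the variational representation of preferences. Econometrica, 2006; 74:1447–1498.
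18. Černý A, Ruf J, Schweizer M. Cash-invariant hull representation of divergence preferences. arXiv:2607.03305.
19. Maccheroni F, Marinacci M, Rustichini A, Taboga M. Portfolio selection with monotone mean-variance preferences. Mathematical Finance, 2009; 19(3):487–521.
20. Strassen V. The existence of probability measures with given marginals. Annals of Mathematical Statistics, 1965; 36:423–439.

## APPENDIX

### Proof of Proposition 1

For (a), let $X'\le_{cx}X=\sum_iY_i$, and write $E[Y_i|X]=y_i(X)$. By Strassen's theorem,$^{(20)}$ there is a probability kernel $k$ that carries the law of $X'$ to the law of $X$ and satisfies $\int x\,k(x',dx)=x'$. The r.v.'s $Y_i'=\int y_i(x)\,k(X',dx)$ sum to $X'$. Jensen's inequality gives $Y_i'\le_{cx}y_i(X)\le_{cx}Y_i$, so $\pi_c(X')\le\pi_c(X)$ by (C1). For $X\in\mathcal S_{\mathcal G}$, replacing $Y_i$ by $E[Y_i|\mathcal G]-E[Y_i]$ preserves the sum and raises no premium.

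For (b), fix $\epsilon>0$. By (C3) and the continuity of $\pi$, every point of $\mathcal S_{\mathcal G}$ has a neighborhood whose elements lie, in the convex order, between two r.v.'s $X^-$ and $X^+$ with $\pi(X^+)-\pi(X^-)<\epsilon$. At the origin, take $X^-=0$. Cover the closure of the given bounded set by finitely many such neighborhoods, and choose a coalition that is accurate to $\epsilon$ at all the corresponding $X^\pm$. Both $\pi$ and $\pi_c$ are cx-increasing, so $|\pi_c-\pi|<2\epsilon$ on the whole set. □

### Proof of Proposition 2

For $Z\in\mathcal S_{\mathcal G}$, conditioning $X$ on $\mathcal G$ and centering it preserve $E[ZX]$ and do not raise $\pi(X)$. Hence $F$ and $\pi$ are mutually conjugate on $\mathcal S_{\mathcal G}$. These operations also send a maximizer in (3) to a maximizer with the same premium.

Take a bounded $X_0$ with mean zero and $\pi(X_0)>0$. For $X\in\mathcal S_{\mathcal G}\setminus\{0\}$, (C3) gives $X_0\le_{cx}sX$ for large $s$. By convexity, $\pi(sX)\to\infty$. Thus $\pi$ has bounded level sets in $\mathcal S_{\mathcal G}$, and $0$ is interior to the domain of $F$ (Corollary 14.2.2 in Rockafellar$^{(15)}$). That interior is consequently $\mathcal P\cap\mathcal S_{\mathcal G}$. At its points, the maximizers form the nonempty compact set $\partial F(Z)$. This proves (a).

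By (C2), $F(Z)=\sup_X\big(\int_0^1q_Zq_X-\pi(X)\big)$, so $F$ is cx-increasing. If $A=\{Z>1\}$ has positive probability, then $\pi(t\mathbf 1_A)\le t\,\mathbb P[A]$ gives $F(Z)\ge tE[(Z-1)\mathbf 1_A]\to\infty$. Hence $\max Z<1$ on $\mathcal P$. The remaining assertions of (b) follow from (3) and the fact that $F_0$ is a directional derivative at an interior point.

For (c), put $\psi(s)=F(sZ)$. By Theorem 23.4 in Rockafellar,$^{(15)}$ its left derivative is $\psi'_-(s)=\min\{E[ZX]:X\in\partial F(sZ)\}$. Therefore

$$H(sZ)=s\psi'_-(s)-\psi(s).$$

At $s=1$, this is the first formula in (4). Convexity of $\psi$ makes the expression nondecreasing in $s$. Both $\psi'_-(s)$ and $\psi(s)/s$ tend to $F_0(Z)$ as $s\downarrow0$, so $H(sZ)=o(s)$. Finally, $(\psi(s)/s)'=H(sZ)/s^2$ almost everywhere, and integration gives the second formula in (4). □

### Proof of Proposition 7

Some positive multiple of $Q$ takes values in $(a,b)$ exactly when $Q>0$ and $a\max Q<b\min Q$. In that case, $\lambda\mapsto E[u(I(\lambda Q))]$ is continuous and strictly decreasing on $(a/\min Q,\ b/\max Q)$.

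Its limit at the left endpoint is $\sup_Ju$ if $a=0$. If $a>0$, then $J$ is unbounded above and the limit is $+\infty$. Similarly, its limit at the right endpoint is $\inf_Ju$ if $b=\infty$, and $-\infty$ if $b<\infty$. The required $\lambda$ thus exists and is unique, and $U_{x_0}(X_Q)=0$.

If $U_{x_0}(X)=0$, upper semicontinuity of $u$ gives $E[u(x_0+X)]\ge u(x_0)$. The tangent inequality yields

$$0\le E[u(x_0+X)]-E[u(x_0+X_Q)]\le\lambda E[Q(X-X_Q)],$$

and the second inequality is strict unless $X=X_Q$. So $X_Q$ is the unique maximizer in (3) up to constants, which gives the formulas for $F$ and $H$. Taking $X=0$ gives $F(Z)>0$ for $Z\ne0$. The conditions on $Q$ persist when $Z$ is replaced by $sZ$ with $s$ slightly above $1$, so $Z\in\mathcal P$.

Conversely, $Z\in\mathcal P$ implies $Q>0$ by Proposition 2(b). This suffices unless $0<a<b<\infty$, in which case $J=\mathbb R$. For nonconstant $Q$, put $A=\{Q=\min Q\}$ and $A'=\{Q=\max Q\}$. Since $a<u'<b$, the project

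$$X=t\Big(\frac{\mathbf 1_A}{a\,\mathbb P[A]}-\frac{\mathbf 1_{A'}}{b\,\mathbb P[A']}\Big)$$

is acceptable for every $t>0$. Its cost is $t(\min Q/a-\max Q/b)$, so $F(Z)<\infty$ implies $a\max Q-b\min Q\le0$. This expression is convex in $Z$ and negative at $Z=0$. It is therefore negative on $\mathcal P$. □
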